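# A Short Proof of the O(m · 1.348ⁿ) Bound for Maximum Biclique Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum edge biclique problem asks for a complete bipartite subgraph with the most edges, subject to a lower bound on the size of each side. Dai, Li, Qiao, Cui, and Wang showed that it can be solved in $O(m\cdot 1.348^n)$ time on bipartite graphs with $n$ vertices and $m$ edges. Their proof combines three pivoting rules, a polynomial special case, and a case analysis over small degrees. We give a shorter, self-contained proof of this bound using a different algorithm. We branch only on vertices with at least four non-neighbors. When none remains, at least one seventh of the smaller side can be handled by sorting, and we try all subsets of the rest of that side. A single recurrence gives deterministic time $O(m\cdot 2^{3n/7})=O(m\cdot 1.346^n)$, in linear space, for every bipartite graph with at least one edge and all positive size constraints. Smaller bases are known. Our contribution is the simplicity of the proof.

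## 1 INTRODUCTION

Bipartite graphs record relations between two kinds of objects, such as customers and products. A biclique is a group of objects of one kind together with a group of the other kind in which every cross pair is related. Bicliques with many edges are used in fraud detection and recommendation [4, 7], and finding one with the most edges is NP-hard [8].

Trying every subset of the smaller side solves the problem in $2^{n/2}\approx1.414^n$ polynomial-time steps. The main theoretical result of Dai et al. [4, Theorem 3.6] is an algorithm with running time $O(m\cdot1.348^n)$. Most of their proof deals with vertices that have only one or two non-neighbors. Branching at such vertices removes few candidates, so further rules are needed to make up the loss.

**Contributions.** We show that the bound requires no analysis of these configurations.

*One argument for all small degrees.* Suppose that every vertex has at most three non-neighbors. A greedy scan then finds at least one seventh of the smaller side whose sets of non-neighbors are pairwise disjoint. Once the rest of that side is decided, these vertices have additive costs, so it suffices to take the cheapest ones. The number of subsets to try falls from $2^{n/2}$ to at most
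$$2^{\frac67\cdot\frac n2}=2^{3n/7}\le1.346^n .$$

*The full bound from one recurrence.* Including or excluding a vertex with four or more non-neighbors already fits within this budget. We obtain an $O(m\cdot2^{3n/7})$ algorithm for the size-constrained problem of [4] (Theorem 3.1). This proves their worst-case bound for the problem with a slightly smaller base. We do not reanalyze their implementation, and we make no claim about practical speed.

Asymptotically better bounds follow from earlier work on bicliques of prescribed size [1, 6]. Section 4 discusses that work and the origins of our ingredients. The proof relies on no external result.

## 2 PROBLEM DEFINITION

Let $G=(U,V,E)$ be a bipartite graph, given by adjacency lists, with $n=|U|+|V|$ and $m=|E|\ge1$. Time and space are measured in the usual word-RAM model.

Two vertices are *non-neighbors* if they lie on opposite sides and are not adjacent. For $C\subseteq U\cup V$, let $\overline N_u(C)$ be the set of non-neighbors of $u$ in $C$, and let $\overline d_u(C)=|\overline N_u(C)|$. For a vertex set $A$, put $\overline N_A(C)=\bigcup_{u\in A}\overline N_u(C)$.

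**Definition 1 (Biclique).** A set $B\subseteq U\cup V$ is a *biclique* if it contains no pair of non-neighbors. It has $|B\cap U|\cdot|B\cap V|$ edges. Either side may be empty.

**Problem Definition.** Given $G$ and positive integers $\tau_U,\tau_V$, call a biclique $B$ *feasible* if $|B\cap U|\ge\tau_U$ and $|B\cap V|\ge\tau_V$. The task is to return a feasible biclique with the most edges, or to report that none exists.

**Definition 2 (Domination).** A biclique $B'$ *dominates* a biclique $B$ if $|B'\cap U|\ge|B\cap U|$ and $|B'\cap V|\ge|B\cap V|$.

A biclique that dominates an optimal solution is feasible and has at least as many edges, so it is also optimal.

### 2.1 The Existing Proof

The algorithm of [4] chooses a pivot with the fewest non-neighbors and branches on the pivot and its non-neighbors (Theorem 3.1 there). A second rule discards branches by neighborhood containment (Theorem 3.2). A third forces an extra vertex into a branch when containment fails by exactly one vertex (Theorem 3.3). Isolated missing edges are carried inside the partial solution and resolved later by optimizing a quadratic function (Theorem 3.4 and Lemma 2).

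The analysis then distinguishes pivots with one non-neighbor (two subcases), two non-neighbors (two subcases), three to five, and at least six. The constant 1.348 comes from the largest root of $x^6=2x^2+x+1$. The proof below uses none of these rules or cases.

## 3 A PACKING-BASED SEARCH FRAMEWORK

We first state the branching rule, then solve the instances to which it does not apply, and finally bound the running time.

### 3.1 The Branching Rule

An *instance* is a pair $(S,C)$ of disjoint vertex sets such that no vertex of $S$ has a non-neighbor in $S\cup C$. Here $S$ holds the chosen vertices and $C$ holds the candidates. The *bicliques of the instance* are those that contain $S$ and lie in $S\cup C$. They are exactly the sets $S\cup B$ where $B\subseteq C$ is a biclique. The initial instance is $(\emptyset,U\cup V)$.

If some $u\in C$ has $\overline d_u(C)\ge4$, we replace $(S,C)$ by
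$$\bigl(S,\ C\setminus\{u\}\bigr)\qquad\text{and}\qquad\bigl(S\cup\{u\},\ C\setminus(\{u\}\cup\overline N_u(C))\bigr).\tag{1}$$
Both pairs are instances. A biclique of $(S,C)$ belongs to the first if it omits $u$, and to the second if it contains $u$. The first instance loses one candidate and the second loses at least five.

### 3.2 Packing and Sorting

Call an instance $(S,C)$ *terminal* if $\overline d_u(C)\le3$ for every $u\in C$. Fix a terminal instance, and abbreviate $\overline N_u(C)$ and $\overline N_A(C)$ to $\overline N_u$ and $\overline N_A$. Name the two sets $C\cap U$ and $C\cap V$ as $L$ and $R$, in such a way that $|L|\le|R|$.

A set $P\subseteq L$ is a *packing* if the sets $\overline N_p$ for $p\in P$ are pairwise disjoint. Fix any packing $P$ that is maximal under inclusion.

**Lemma 1.** *We have $|L\setminus P|\le 3|C|/7$.*

*Proof.* By maximality, every vertex of $L\setminus P$ shares a non-neighbor in $R$ with some $p\in P$. Each $p$ has at most three non-neighbors in $R$, and each of these has at most two non-neighbors in $L$ other than $p$. Hence $|L\setminus P|\le6|P|$, which gives $|L\setminus P|\le\frac67|L|\le\frac37|C|$. □

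We can therefore afford to try every $X\subseteq L\setminus P$. Given $X$, define the *cost* of $p\in P$ by
$$c_X(p)=|\overline N_p\setminus\overline N_X| .$$
Sort $P$ by non-decreasing cost, breaking ties arbitrarily, and let $P_{X,j}$ be the set of its first $j$ vertices. For $A\subseteq L$, define
$$F(A)=A\cup(R\setminus\overline N_A),$$
which is a biclique.

**Lemma 2.** *Every biclique $B\subseteq C$ is dominated by $F(X\cup P_{X,j})$ for some $X\subseteq L\setminus P$ and some $0\le j\le|P|$.*

*Proof.* The sets $\overline N_p$ for $p\in P$ are pairwise disjoint. Thus, for all $X\subseteq L\setminus P$ and $Y\subseteq P$,
$$|\overline N_{X\cup Y}|=|\overline N_X|+\sum_{p\in Y}c_X(p).\tag{2}$$
Take $X=B\cap(L\setminus P)$, $Y=B\cap P$, and $j=|Y|$. Then $B$ and $F(X\cup P_{X,j})$ both have $|X|+j$ vertices in $L$. Since $B$ is a biclique, it avoids $\overline N_{X\cup Y}$. Since $P_{X,j}$ has the least total cost among the $j$-element subsets of $P$, Eq. (2) gives
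$$|B\cap R|\le|R|-|\overline N_{X\cup Y}|\le|R|-|\overline N_{X\cup P_{X,j}}|=|F(X\cup P_{X,j})\cap R| .\qquad\square$$

**Example 1.** Let $L=\{u_1,\dots,u_6\}$ and $R=\{v_1,\dots,v_6\}$, with $\overline N_{u_i}=\{v_i,v_{i+1}\}$ and indices taken modulo 6. Then $P=\{u_1,u_3,u_5\}$ is a maximal packing. For $X=\{u_2\}$ we have $\overline N_X=\{v_2,v_3\}$, and the costs of $u_1,u_3,u_5$ are $1,1,2$. The four prefixes give bicliques with side sizes $(1,4)$, $(2,3)$, $(3,2)$, and $(4,0)$.

### 3.3 Implementation and Complexity

Algorithm 1 combines the two steps. We call one execution of lines 10–11 a *round*.

**Algorithm 1: The packing-based search algorithm**

```
Input:  G = (U, V, E) and positive integers τ_U, τ_V
Output: An optimal biclique H, or nil if no biclique is feasible

 1  Delete the isolated vertices of G;  H ← nil
 2  Search(∅, U ∪ V);  return H
 3  Function Search(S, C)
 4    if some u ∈ C has at least four non-neighbors in C then
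 5       Search(S, C \ {u})
 6       Search(S ∪ {u}, C without u and its non-neighbors)
 7    else
 8       L ← the smaller side of C;  P ← a maximal packing in L
 9       foreach X ⊆ L \ P do
10          Sort P by non-decreasing cost c_X
11          Among the sets S ∪ F(X ∪ P_{X,j}), 0 ≤ j ≤ |P|, take a
            feasible one with the most edges, if there is one, and
            store it in H if H = nil or it has more edges than H
```

**Theorem 3.1.** *For every bipartite graph with $n$ vertices and $m\ge1$ edges, and all positive integers $\tau_U,\tau_V$, Algorithm 1 returns a feasible biclique with the most edges, or correctly reports that none exists. It uses $O(m+n)$ space and $O(m\cdot2^{3n/7})$ time. In particular, it runs in $O(m\cdot1.348^n)$ time.*

*Proof.* Isolated vertices belong to no feasible biclique, and line 1 removes them in $O(m+n)$ time. We may therefore assume that $n\le2m$.

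*Correctness.* Only feasible bicliques are stored in $H$. If a feasible biclique exists, rule (1) carries an optimal one to some terminal instance $(S,C)$, where it has the form $S\cup B$. By Lemma 2, one of the bicliques $S\cup F(X\cup P_{X,j})$ examined in line 11 dominates it. Hence the returned biclique is optimal.

*Number of rounds.* Put $\alpha=2^{3/7}$. From $(4/3)^7<8<1.346^7$ we get $4/3<\alpha<1.346$. We show by induction on $k=|C|$ that $\mathit{Search}(S,C)$ performs at most $\alpha^k$ rounds, including those in its recursive calls. A terminal instance performs $2^{|L\setminus P|}\le\alpha^k$ rounds, by Lemma 1. For any other instance, rule (1) and the induction hypothesis bound the number of rounds by
$$\alpha^{k-1}+\alpha^{k-5}\le\Bigl(\frac34+\frac{243}{1024}\Bigr)\alpha^k<\alpha^k .$$
So there are at most $\alpha^n$ rounds in total. Every leaf of the recursion tree performs a round and every other node has two children, so there are fewer than $2\alpha^n$ calls.

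*Cost of a call.* One scan of the edges counts the neighbors of each vertex in $C$. This yields all values $\overline d_u(C)$ in $O(m)$ time. In a terminal instance, $|L||R|\le m+3|L|=O(m)$, so all sets $\overline N_u$ can be listed in $O(m)$ time. To build $P$, scan $L$ and accept a vertex whenever none of its non-neighbors is marked, marking them on acceptance. A call thus costs $O(m)$, apart from its rounds and recursive calls.

*Cost of a round.* Mark $\overline N_X$, compute the costs, and bucket-sort them; they lie in $\{0,1,2,3\}$. By Eq. (2), prefix sums give the side sizes of all the bicliques in line 11, and at most one of them is written out. This takes $O(n)=O(m)$ time. The total time is therefore $O(m\alpha^n)$.

*Space.* Keep $S$ and $C$ in global arrays and undo each change on return. The sets removed from $C$ along a recursion path are disjoint, so the undo records take $O(n)$ space. The remaining $O(m)$ working space is reused between calls. □

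Lemma 2 does not refer to the objective. Replacing the number of edges in line 11 by the size of the smaller side therefore solves the maximum balanced biclique problem within the same bounds: set $\tau_U=\tau_V=1$ and trim the larger side of the output.

## 4 RELATED WORKS

**Exact biclique search.** Rule (1) is the textbook branching rule for independent sets, applied to the bipartite complement. Chen et al. [2] use it for balanced bicliques whenever a vertex has at least three non-neighbors, and they solve the remaining paths and cycles by dynamic programming. This gives $O^*(1.3803^n)$ time, where $O^*$ hides polynomial factors. The cover-based algorithm of [4] branches in a similar way and has a stated bound of $O(m\cdot1.381^n)$. These are the algorithms closest to ours in structure, and neither bound reaches 1.348. We stop branching one degree earlier, which improves the recurrence and removes the need to treat paths, cycles, or connected components.

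Binkele-Raible et al. [1] find a biclique with prescribed side sizes in a bipartite graph in $O(1.30052^n)$ time, and Kutzkov [6] counts such bicliques in $O(1.2491^n)$ time. Trying all $O(n^2)$ pairs of sizes with either algorithm determines the optimum asymptotically faster than [4] or Theorem 3.1 guarantees. Both bases lie below $1.3247\ldots$, the root of $x^5=x^4+1$, so they are out of reach of the plain vertex count used here for rule (1). As we recall it, the analysis in [1] uses measure and conquer with degree-dependent weights. We cite these two papers for their stated bounds; our step-by-step comparison is with [4].

**Origins of the ingredients.** Enumerating subsets of the smaller side is folklore. Dai et al. [4, Lemma 8] observe that sorting solves the problem when every vertex on one side has at most one non-neighbor. This is essentially the case $P=L$ of Lemma 2, which we proved directly. Greedily selecting vertices with disjoint neighborhoods is a standard device in exponential-time algorithms for sparse graphs; see Cygan and Pilipczuk [3, Lemma 3.1]. Enumerating the choices outside an easy part of a graph and extending each one optimally is also well known, for example from the work of Della Croce et al. [5] on MAX-CUT. What we add is the observation that a packing in the smaller side lets sorting replace the whole low-degree analysis, at a cost of $2^{3n/7}$. We are not aware of an earlier proof along these lines.

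**Maximal biclique enumeration.** Wang et al. [9] list all $\beta$ maximal bicliques in $O(m\cdot\gamma^n+n\beta)$ time, where $\gamma\approx1.3954$. Enumeration alone cannot give Theorem 3.1, because the bipartite complement of a perfect matching has $2^{n/2}-2$ maximal bicliques with both sides nonempty. On that graph $P=L$, and Algorithm 1 finishes in one round.

## 5 CONCLUSION

We have shown that a size-constrained maximum edge biclique of a bipartite graph can be found in $O(m\cdot2^{3n/7})$ time and linear space, which implies the $O(m\cdot1.348^n)$ bound of Dai et al. The proof consists of one counting argument, one exchange argument, and one recurrence. The exponent $3/7$ is the product of two factors: $1/2$ for using the smaller side, and $6/7$ for the part of that side that lies outside a maximal packing.
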